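# Pricing to Prospect-Theoretic Prosumers Is Hard: Lower Bounds for a Single-Price Pessimistic Stackelberg Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the computational limits of the energy trading game of El Rahi, Etesami, Saad, Mandayam, and Poor. In this game, a power company sets one base price so as to maximize its profit at the worst Nash equilibrium of $N$ prosumers. With classical prosumers, the problem can be solved exactly in $O(N\log N)$ arithmetic operations. It is shown that any amount of prospect-theoretic framing destroys this tractability. Fix a rational exponent $\beta\in(0,1]$, common to gains and losses, and a rational loss multiplier $\lambda\ge1$, not both equal to one. Then, for data written in binary, approximating the optimal profit within a factor $2^{\gamma N}$ is $\Sigma_2^p$-hard for some $\gamma>0$. This includes pure loss aversion ($\beta=1$), where the prosumers' game is strictly concave. Under the Strong Exponential Time Hypothesis, an $\epsilon$-optimal price cannot be found in time $\epsilon^{-(1-\zeta)}$ times a polynomial, for any $\zeta>0$. If $\beta<1$ and profit is measured at exact equilibria, then time polynomial in $1/\epsilon$ is also impossible unless the polynomial hierarchy collapses. For $\beta<1$, the hard markets mix framed and classical prosumers. All three bounds come from one example, a market whose lowest equilibrium price is a sawtooth with a tooth at every subset sum of the framed prosumers' storage capacities.

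## I. Introduction

A prosumer with a storage unit must decide how much energy to keep before the future price is known. A power company that trades with many prosumers must anticipate these decisions. The authors in [1] model this interaction as a Stackelberg game in which the company picks a base price and guards against the least favorable Nash equilibrium (NE) of the prosumers. Under classical game theory (CGT), they find an $\epsilon$-Stackelberg equilibrium in $\epsilon^{-5}$ steps. They then introduce the framing effect of prospect theory (PT) [2] and carry their procedure over under certain sufficient conditions. This leaves open how far the running time can be reduced, and whether the conditions can be removed.

Several works have studied the complexity of related leader-follower problems. For example, the authors in [3] prove NP-hardness and inapproximability for pessimistic commitment against several followers in normal-form games. Closest to our work, the authors in [4] prove that pessimistic single-leader, multiple-follower problems with linear data are $\Sigma_2^p$-complete. Their leader controls a vector of unbounded dimension, and their followers are coupled through constraints. Hardness for $\Sigma_2^p$ is also known for combinatorial pricing with many prices [5], polynomial bilevel programs [6], and games among several leaders [7]. For a leader with a single variable, the work in [8] shows that bilevel linear programming is NP-complete. On the behavioral side, the works in [9] and [10] study how PT changes equilibria and how they can be learned.

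These hardness results do not apply to the game of [1], which leaves a reduction very little freedom. The leader has one variable. Each follower has one variable in a fixed interval, has a payoff of prescribed form, and sees the others only through the sum of their bids. We know of no earlier $\Sigma_2^p$-hardness result for a scalar leader facing a concave game of this aggregative kind, even with freely chosen payoffs.

### A. Contributions

Our main contribution is a market within the model of [1] whose lowest equilibrium price measures the distance to the nearest subset sum below a target set by the company (Theorem 1). For every fixed rational $(\beta,\lambda)\neq(1,1)$, it gives the following bounds.

1. The company's worst-case optimal profit is $\Sigma_2^p$-hard to approximate, even within an exponential factor (Theorem 2). Hence, unless the polynomial hierarchy collapses, polynomially many calls to an integer programming solver do not suffice.
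2. Under the Strong Exponential Time Hypothesis (SETH), the exponent of $1/\epsilon$ in the running time cannot be brought below one (Theorem 3). Under CGT, in contrast, the dependence on $\epsilon$ can be removed.
3. If $\beta<1$, as in the simulations of [1], then additive error $\gamma'/N$ with respect to exact equilibria is already $\Sigma_2^p$-hard, for some constant $\gamma'>0$ (Theorem 4).

All bounds concern the max-min solution concept of [1] with data in binary. For $\beta<1$, they use populations that contain both framed and classical prosumers.

The starting points of our reductions are taken from [11] and [12]. The problem of [11] was used for bilevel hardness in [6] and [7], among others. Describing equilibria through replies to the aggregate is classical [13]. Our loss-averse prosumer is inspired by the known fact that a PT investor's risky position scales with the distance of its wealth from the reference point [14].

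Section II describes the model, and Section III recalls its solution under CGT. Section IV constructs the sawtooth market. Section V states the lower bounds, and Section VI concludes. Proofs are in the appendices.

## II. System Model

We use the model of [1] with price slope $\alpha=1$ and price range $[0,1]$. Prosumer $i$ has a net load $\ell_i$ (load minus generation and initial storage), a storage capacity $C_i\ge0$, and a reference point $R_i$. It chooses an amount $c_i\in[0,C_i]$ to store and bids $x_i=\ell_i+c_i$. Given the base price $\rho$, the energy price is $p=\rho+\sum_i x_i$. The future price $\xi$ is uniform on $[0,1]$. The profits of prosumer $i$ and of the company are
$$U_i=c_i\xi-px_i,\qquad \Pi(p,\rho)=(p-\rho_{\rm mar})(p-\rho),$$
where $\rho_{\rm mar}$ is the market clearing price.

A *classical* prosumer maximizes $\mathbb E\,U_i$. A *framed* prosumer maximizes $\mathbb E\,V(U_i-R_i)$, where
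$$V(z)=\begin{cases}z^\beta,& z\ge0,\\ -\lambda(-z)^\beta,& z<0.\end{cases}$$
The rationals $\beta\in(0,1]$ and $\lambda\ge1$ are fixed, and all constants may depend on them. A market may contain both kinds of prosumers, as in [1, Fig. 5]. For $\beta=1$, a classical prosumer behaves exactly like a framed one with a low enough reference point, so all prosumers can be taken to be framed.

We call $t_i=p-c_i$ the *idle price* of prosumer $i$. It is the price that results if $i$ stores nothing, so it does not depend on $c_i$. At idle price $t$, a framed prosumer maximizes
$$F(c,t)=\mathbb E\,V\big(c(\xi-t-\ell-c)-t\ell-R\big).\tag{1}$$
We write $B_i(t)$ for the set of best responses of prosumer $i$.

Since $\beta$ is rational, $F$ is a fixed semialgebraic function of $(c,t,\ell,R)$. By quantifier elimination, any fixed first-order statement about $F$ with rational parameters can be decided in polynomial time.

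### A. Stackelberg game formulation

**Definition 1.** A profile is a *$\delta$-equilibrium* if, for every $i$, we have $c_i\in B_i(t_i')$ for some $t_i'$ with $|t_i'-t_i|\le\delta$. Let $v_\delta(\rho)$ be the infimum of $\Pi$ over the $\delta$-equilibria at base price $\rho$, and let $v_\delta^*=\sup_{\rho\in[0,1]}v_\delta(\rho)$. We omit the subscript when $\delta=0$.

Thus, in a $\delta$-equilibrium each prosumer may misread the price by $\delta$. The $0$-equilibria are the pure NEs, and $v^*$ is the max-min value of [1, Definition 1].

**Definition 2.** A price $\rho\in[0,1]$ is *$\epsilon$-optimal* if $v(\rho)\ge v^*-\epsilon$. It is *weakly $\epsilon$-optimal* if $v(\rho)\ge v_\epsilon^*-\epsilon$.

Since $v_\epsilon^*\le v^*$, every $\epsilon$-optimal price is weakly $\epsilon$-optimal. We call a market *admissible* if its data are rational, all feasible bids and $\rho_{\rm mar}$ lie in $[-N,N]$, and a pure NE exists for every $\rho\in[0,1]$. All our hard markets are admissible. Their NE prices also stay in the regulated range $[0,1]$.

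## III. Game Solution under CGT

We first record a standard benchmark. The derivative of $\mathbb E\,U_i$ in $c_i$ is $\frac12-p-x_i$. Hence a classical prosumer is best responding if and only if
$$x_i\ \text{ is the projection of }\ \tfrac12-p\ \text{ onto }\ [\ell_i,\ell_i+C_i].\tag{2}$$
If all prosumers are classical, the total bid $X(p)$ is continuous, nonincreasing, and piecewise linear with at most $2N$ breakpoints. The relation $\rho=p-X(p)$ is an increasing bijection, and the profit $(p-\rho_{\rm mar})X(p)$ is quadratic on each piece. Sorting the breakpoints therefore gives an exact Stackelberg equilibrium in $O(N\log N)$ arithmetic operations.

## IV. Prospect-Theoretic Analysis

### A. Existence of the followers' NE under loss aversion

If $\beta=1$, then $V$ is concave and strictly increasing, and its argument in (1) is strictly concave in $c$. So $F$ is strictly concave in $c$, and a pure NE always exists [16]. The existence statement of [1, Theorem 4] thus needs none of its conditions.

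**Remark 1.** Those conditions exclude the effect studied here. In their Cases 1 and 2, all outcomes lie on one side of the reference point, so best responses are classical. Their Case 3 requires every action to produce both gains and losses, which is impossible at $c=0$.

### B. A market with a sawtooth price

An unconstrained classical prosumer lowers its storage by half a unit per unit increase of the idle price. A framed prosumer can react much more sharply.

**Lemma 1.** Let $(\beta,\lambda)\ne(1,1)$. There are rational constants $q\in(0,\frac12]$, $r\ge0$, and $\kappa\in(0,\frac1{10}]$ with the following property. Let $t_0\in[0,\kappa]$ if $\beta=1$, and $t_0\in[0,\frac45]$ if $\beta<1$. Consider a framed prosumer with
$$\ell=q-t_0,\qquad R=r-t_0\ell,\qquad 0<C\le\kappa .$$
For $|s|\le\kappa$, it has a unique best response $f(s)$ at idle price $t_0+s$. The function $f$ is continuous, and
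$$f(0)=0,\qquad f(-\sigma)\ge\min\{C,2\sigma\}\quad\text{for }0\le\sigma\le\kappa.\tag{3}$$
If $\beta<1$, then also $f=0$ on $[0,\kappa]$.

*Proof:* See Appendix A.

By (3), both an empty and a full storage unit are consistent with the energy price $p=t_0$. We now combine many such prosumers.

Let $w=(w_1,\dots,w_n)$ be positive integers with sum $W$. Write $w(T)=\sum_{i\in T}w_i$, and let $S(w)$ be the set of all subset sums, including $0$. Choose an integer offset $a\in[0,W]$, a rational $t_0$ as in Lemma 1, and an integer $K\ge100n/\kappa$. Put $u=\kappa/(4W)$. The *sawtooth market* has $N=n+K$ prosumers:

- $n$ framed prosumers as in Lemma 1, with capacities $C_i=uw_i$;
- $K-1$ classical prosumers with bids in $[-1,1]$;
- one prosumer without storage, whose fixed bid is
$$x_0=t_0+ua-n(q-t_0)-uW-(K-1)(\tfrac12-t_0).$$

For $\rho\ge0$, define
$$d(\rho)=\min\{\rho+ua-uj:\ j\in S(w),\ uj\le\rho+ua\}.$$
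This is the distance from $\rho+ua$ down to the nearest subset sum of the capacities $C_i$. For later use, the next theorem allows base prices up to $2$.

**Theorem 1.** Let $(\beta,\lambda)\neq(1,1)$. In the sawtooth market, the following hold for every $\rho\in[0,2]$.

(a) Every NE satisfies $d(\rho)/K\le p-t_0\le 3/K$.

(b) Some NE satisfies $p-t_0\le d(\rho)/(K-n)$.

(c) For $0\le\delta\le\kappa/8$, every $\delta$-equilibrium satisfies $p-t_0\ge d(\rho+2K\delta)/K-3\delta$.

*Proof:* See Appendix B.

So the lowest equilibrium price exceeds $t_0$ by $d(\rho)/K$, up to a relative error below one percent. For instance, with $w_i=2^{i-1}$ and $a=0$, it falls back to $t_0$ exactly $2^n-1$ times as the base price rises. The framed prosumers differ only in their capacities. Parts (a) and (c) cover all equilibria, including those with partly filled storage.

## V. Lower Bounds for the Company's Problem

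In the sawtooth market, a company that wants to guarantee a high energy price must find a gap among the subset sums. This leads to our main lower bound.

**Theorem 2.** Let $(\beta,\lambda)\ne(1,1)$. There is a constant $\gamma>0$ such that, given an admissible market and rationals $\theta,\delta>0$, it is $\Sigma_2^p$-hard to distinguish
$$v_\delta^*\ge2^{\gamma N}\theta\qquad\text{from}\qquad v^*\le\theta .$$
Moreover, unless $\Sigma_2^p={\rm P}^{\rm NP}$, no polynomial-time algorithm with an NP oracle finds a price with $v(\rho)>2^{-\gamma N}v^*$ in every admissible market with $v^*>0$.

*Proof:* See Appendix C.

In particular, $v^*$ cannot be computed to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$, unless ${\rm P}={\rm NP}$. Method 2 of [1] scans $1/\epsilon$ base prices. The next theorem shows that, under PT and SETH, a cost of essentially this order is unavoidable.

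**Theorem 3.** Let $(\beta,\lambda)\ne(1,1)$ and $\zeta\in(0,1)$. Assuming SETH, no algorithm finds a weakly $\epsilon$-optimal price in every admissible market in time $\epsilon^{-(1-\zeta)}I^{O(1)}$, where $I$ is the bit length of the market and $\epsilon$.

*Proof:* See Appendix D.

With diminishing sensitivity, a best response can jump upward. One such prosumer turns an exponentially small gap among the subset sums into a profit difference of order $1/N$.

**Theorem 4.** Let $\beta<1$ and $\lambda\ge1$. There is a constant $\gamma'>0$ such that approximating $v^*$ within additive error $\gamma'/N$ in admissible markets is $\Sigma_2^p$-hard. Moreover, unless $\Sigma_2^p={\rm P}^{\rm NP}$, no algorithm finds an $\epsilon$-optimal price in time polynomial in $I$ and $1/\epsilon$, even with an NP oracle.

*Proof:* See Appendices E and F.

Theorem 4 covers the values $\beta=0.88$ and $\lambda=2.25$ used in the simulations of [1]. To show how much room the lower bounds leave, we add a routine upper bound. It discretizes the aggregate, in the spirit of [15].

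**Proposition 1.** In an admissible market, a weakly $\epsilon$-optimal price can be found in time $\epsilon^{-2}I^{O(1)}$ for $0<\epsilon\le1$. Distinguishing $v_\epsilon^*\ge\theta+\epsilon$ from $v^*\le\theta$ is a promise problem in $\Sigma_2^p$.

*Proof:* See Appendix G.

The instances of Theorem 2 have $2^{\gamma N}\ge2$. Taking $\epsilon=\min\{\delta,\theta\}$ shows that this promise problem is $\Sigma_2^p$-complete whenever $(\beta,\lambda)\ne(1,1)$. Under SETH, the best exponent of $1/\epsilon$ for weak optimality lies between one and two. Proposition 1 also shows that Theorem 4 depends on measuring the optimum at exact equilibria.

## VI. Conclusion

We have constructed a market in which the lowest equilibrium price encodes the subset sums of the prosumers' storage capacities. Among value functions with a common exponent, the company's max-min problem is therefore easy for $\beta=\lambda=1$ and $\Sigma_2^p$-hard for every other rational choice, with mixed populations allowed when $\beta<1$. Concavity of the followers' game secures an equilibrium, but it does not make the leader's problem tractable.

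Two questions remain open. The first is the exact exponent of $1/\epsilon$ for weak optimality. The second is whether an $\epsilon$-optimal price can be found in time polynomial in $I$ and $1/\epsilon$ when $\beta=1$.

## Appendix A: Proof of Lemma 1

At idle price $t_0+s$, the argument of $V$ in (1) is
$$Z=c(\xi-q-s-c)-s\ell-r,\qquad\text{with}\qquad \partial Z/\partial c=\xi-q-s-2c .$$
In both cases below, $F$ is strictly concave in $c$ on the relevant range. This makes $f$ single-valued and continuous.

**Case 1: $\beta=1<\lambda$.** For $y\in[0,1]$, let
$$\varphi(y)=\mathbb E\,V(\xi-y)=\tfrac12\big((1-y)^2-\lambda y^2\big).$$
This function is strictly decreasing and vanishes at $y_0=1/(1+\sqrt\lambda)<\frac12$. Set $r=0$. Choose rationals $q\in[y_0,\frac12)$ and $0<\kappa\le\min\{q/2,\frac1{10}\}$ such that
$$\varphi(q+3\kappa)>-(\lambda-1)y_0^2/32 .$$
At $s=0$, we have $F=c\,\varphi(q+c)$, which is negative for $c>0$. Hence $f(0)=0$.

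Now let $s=-\sigma$ with $0<\sigma\le\kappa$, and let $0<c\le\min\{C,2\sigma\}$. Put
$$y=q-\sigma+2c\in[q/2,\ q+3\kappa],\qquad \tau=q-\sigma+c-\sigma\ell/c .$$
Then $Z=c(\xi-\tau)$, and $y-\tau\ge\sigma\ell/c\ge\ell/2\ge q/4$. With $\tau_+=\max\{\tau,0\}$, it follows that $y-\tau_+\ge y_0/4$ and $\tau_+<1$. Therefore
$$\frac{\partial F}{\partial c}=\frac12-y+(\lambda-1)\int_0^{\tau_+}(\xi-y)\,d\xi=\varphi(y)+\frac{\lambda-1}{2}(y-\tau_+)^2>0 .$$
This proves (3).

**Case 2: $\beta<1$.** Set $q=\frac12$ and $r=(1-\beta)/21$, and let $\nu=V'(-r)>0$. Then $V''(-r)=21\nu$. Near $(c,s)=(0,0)$ we have $Z<0$ for all $\xi$, so $G(c,s)=\partial F/\partial c$ is smooth. At $(0,0)$, for every $\ell$,
$$G=0,\qquad G_c=\tfrac{21}{12}\nu-2\nu=-\tfrac14\nu,\qquad G_s=-\nu .$$
Choose a rational $\kappa\in(0,\frac1{10}]$ such that, for $|c|,|s|\le\kappa$ and $|\ell|\le\frac12$,
$$Z<0,\qquad -\nu/3\le G_c<0,\qquad G_s\le-3\nu/4 .$$
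Then $G(0,s)\le0$ for $s\ge0$, so $f=0$ on $[0,\kappa]$. For $\sigma>0$ and $c\le\min\{C,2\sigma\}$, we have $G(c,-\sigma)\ge3\nu\sigma/4-\nu c/3>0$. This proves (3). ∎

## Appendix B: Proof of Theorem 1

Put $\pi=p-t_0$. Let $y_i=C_i-c_i$ for the $n$ framed prosumers, and let $e_j=\frac12-t_0-x_j$ for the $K-1$ classical ones. By the choice of $x_0$, the price equation reads
$$\pi+\sum_je_j+\sum_iy_i=\rho+ua.\tag{4}$$

**Parts (a) and (c).** Consider a $\delta$-equilibrium. By (2), each $e_j$ is the projection of a number within $\delta$ of $\pi$ onto an interval that contains $[-\frac12,\frac12]$. By (4), we have $|\pi+\sum_je_j|<3$.

If $|\pi|>\delta+3/K$, then every $e_j$ has the sign of $\pi$ and magnitude at least $3/K$, a contradiction. Hence
$$|\pi|\le\delta+3/K\le\kappa/4.\tag{5}$$
It follows that $|e_j-\pi|\le\delta$ for all $j$. Also, $s_i=t_i'-t_0$ satisfies $|s_i|\le|\pi|+C_i+\delta\le\kappa$, so Lemma 1 applies to every framed prosumer.

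Let $T=\{i:c_i<C_i\}$. For $i\in T$, we have $s_i\ge-c_i/2$. This is trivial if $s_i\ge0$ and follows from (3) otherwise. Since $s_i+c_i\le\pi+\delta$, we get
$$0\le c_i\le2(\pi+\delta)\qquad(i\in T).$$
If $\pi<-\delta$, then $T$ is empty and the left side of (4) is negative, which is impossible. So $\pi+\delta\ge0$.

By (4), the number $D=\rho+ua-uw(T)$ equals $\pi+\sum_je_j-\sum_{i\in T}c_i$. Therefore
$$-2K\delta\le(K-2n)(\pi+\delta)-2K\delta\le D\le K\pi+K\delta .$$
The lower bound shows that $w(T)$ is eligible in the definition of $d(\rho+2K\delta)$. Hence
$$d(\rho+2K\delta)\le D+2K\delta\le K\pi+3K\delta,$$
which is (c). Taking $\delta=0$ here and in (5) gives (a).

**Part (b).** We use the KKM lemma [17]: if $E_0,\dots,E_n$ are closed subsets of a simplex, and every point lies in some $E_i$ with $i$ in its support, then the $E_i$ have a common point.

Choose $T$ with $\rho+ua-uw(T)=d(\rho)$. Let $s_i^0=0$ for $i\in T$, and $s_i^0=-C_i$ otherwise. Extend each response $f_i$ as a constant to the right of $\kappa$. For $z\ge0$, define
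$$H_i(z)=s_i^0+z+f_i(s_i^0+z)\quad(1\le i\le n),\qquad H_0(z)=\frac{z}{K-n}.$$
These functions are continuous. By (3), they are nonnegative and vanish at $z=0$.

We claim that there are $z_0,\dots,z_n\ge0$ with sum $d(\rho)$ for which all the $H_i(z_i)$ are equal. This is clear if $d(\rho)=0$. Otherwise, let $E_i$ be the set of points of this simplex at which $H_i(z_i)=\max_kH_k(z_k)$. The maximum is always attained on the support of the point, so the KKM lemma proves the claim.

Call the common value $\pi$. Then
$$0\le\pi=\frac{z_0}{K-n}\le \frac{d(\rho)}{K-n}\le\kappa.$$
Put $s_i=s_i^0+z_i$ and $c_i=f_i(s_i)=\pi-s_i$. Since $-C_i\le s_i\le\pi$, the extension of $f_i$ is not used. Set $e_j=\pi$ for all $j$. Then
$$\sum_iy_i=\sum_i(C_i+s_i^0+z_i-\pi)=uw(T)+d(\rho)-z_0-n\pi=\rho+ua-K\pi .$$
So (4) holds, and the energy price of this profile is $t_0+\pi$. Framed prosumer $i$ has idle price $t_0+s_i$, and the classical prosumers satisfy (2). The profile is therefore an NE. ∎

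## Appendix C: Proof of Theorem 2

An instance of Subset-Sum-Interval consists of positive integers $w_1,\dots,w_n$ and $a<b$. Call an integer $j$ *missing* if $a\le j<b$ and $j\notin S(w)$. Deciding whether a missing integer exists is $\Sigma_2^p$-hard [11]. We may assume $b\le W+1$, since otherwise $b-1$ is missing.

Let $L=b-a$, $k=2(n+\lceil\log_2(24L)\rceil)$, and $M=2^k$. Form the list
$$w'=(Mw_1,\dots,Mw_n,\ 1,2,4,\dots,M/2)$$
of length $n'=n+k$. Its subset sums are the integers $Mj+j'$ with $j\in S(w)$ and $0\le j'<M$.

Build the sawtooth market for $w'$ with offset $Ma$ and
$$K=\lceil100n'/\kappa\rceil,\qquad t_0=\rho_{\rm mar}=uML\le\kappa/4 .$$
It is admissible by Theorem 1(b). The company's profit is $\pi(t_0+\pi-\rho)$, where $\pi=p-t_0$. Set
$$\theta=\frac{6ut_0}{K},\qquad\delta=\frac{u}{4K},\qquad j(\rho)=\min\Big\{b-1,\ a+\Big\lfloor\frac{\rho}{uM}\Big\rfloor\Big\}.$$

**If $j(\rho)$ is not missing, then $v(\rho)\le\theta$.** In this case $d(\rho)\le u+\max\{\rho-t_0,0\}$. Take the NE of Theorem 1(b). If $\rho\le t_0+u$, then $0\le\pi\le3u/K\le t_0$, and the profit is at most $2t_0\pi\le\theta$. If $\rho>t_0+u$, then
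$$0\le\pi\le\frac{2(\rho-t_0)}{K-n'}\le\rho-t_0,$$
and the profit is at most zero.

**If some $j$ is missing, then $v_\delta^*\ge2^{n'/2}\theta$.** Take $\rho=uM(j-a+\frac12)$, so that $t_0-\rho\ge uM/2$. No integer in $[Mj,Mj+M)$ belongs to $S(w')$. Hence $d(\rho+2K\delta)\ge u(M+3)/2$. By Theorem 1(c), every $\delta$-equilibrium has $\pi\ge uM/(2K)$. Its profit is at least
$$\frac{u^2M^2}{4K}=\frac{M}{24L}\,\theta\ge2^{n'/2}\theta .$$

Since $N\le102n'/\kappa$, the first assertion follows with $\gamma=\kappa/204$.

For the second, run the supposed algorithm for its time bound. If a missing integer exists, the output satisfies $v(\rho)>\theta$, so $j(\rho)$ is missing. One NP query about $j(\rho)$ therefore decides the instance. ∎

## Appendix D: Proof of Theorem 3

We use the following result of [12]. Under SETH, for every $\zeta>0$ there is $\zeta'>0$ such that Subset Sum with $n$ numbers and target $\tau$ cannot be solved in time $O(\tau^{1-\zeta}2^{\zeta'n})$.

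Given positive integers $w_1,\dots,w_n\le\tau$, put $a=2\tau-1$ and $k=\max\{9,\lceil\log_2(2\tau)\rceil\}$. Form the list
$$w'=(2w_1,\dots,2w_n,\ a,\ a+2,\ a+4,\ a+8,\dots,a+2^k)$$
of length $n'=n+k+1$. Then $a+1\in S(w')$ if and only if $\tau\in S(w)$.

Build the sawtooth market for $w'$ with offset $a$, $K=\lceil100n'/\kappa\rceil$, and $t_0=u2^{k-1}$. Note that $\kappa/(16n')\le t_0\le\kappa/8$. Set
$$\mu=0.6\,t_0/K,\qquad\rho_{\rm mar}=t_0-\mu,\qquad\eta=ut_0/K,\qquad\epsilon=\eta/400 .$$
Then $1/\epsilon=O(\tau n'^3)$, and
$$\Pi-\mu t_0=\pi(t_0+\mu+\pi-\rho)-\mu\rho.\tag{6}$$

**Upper bounds on the profit.** Since $a\in S(w')$, we have $d(\rho)\le\rho$. So the NE of Theorem 1(b) has $0\le\pi\le\rho/2$, and (6) gives
$$v(\rho)-\mu t_0\le\frac{t_0}{K}\big(1.02\,d(\rho)-0.6\rho\big).$$
For $\rho<u$, the right side is at most $0.42\eta$.

If $\tau\in S(w)$, then $a+2^j\in S(w')$ for all $0\le j\le k$. Hence $d(\rho)\le\rho/2$ on $[u,2t_0]$, and the right side is negative there. For $\rho\ge2t_0$, the same NE has $\rho_{\rm mar}\le p\le\rho$, so $v(\rho)\le0$. Thus, if $\tau\in S(w)$, then $v(\rho)<\mu t_0$ for all $\rho\ge u$.

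**Lower bounds on the profit.** Let $\rho=0.9u$ if $\tau\in S(w)$, and $\rho=1.9u$ otherwise. Since $2K\epsilon\le u/200$, we have $d(\rho+2K\epsilon)\ge\rho$ in both cases. By Theorem 1(c), every $\epsilon$-equilibrium has $\pi\ge\rho/K-3\epsilon\ge0.99\rho/K$. Also $t_0-\rho\ge0.99t_0$, because $t_0\ge256u$.

By (6), we get $v_\epsilon(\rho)-\mu t_0\ge0.38\,t_0\rho/K$. So $v_\epsilon^*-\mu t_0$ is at least $0.34\eta$ if $\tau\in S(w)$, and at least $0.72\eta$ otherwise.

Combining these bounds, a weakly $\epsilon$-optimal price is smaller than $u$ if and only if $\tau\in S(w)$. The supposed algorithm would thus solve Subset Sum in time $\tau^{1-\zeta}(n+\log\tau)^{O(1)}$. This contradicts [12] applied with $\zeta/2$. ∎

## Appendix E: Auxiliary Lemma for the Proof of Theorem 4

**Lemma 2.** Let $\beta<1$ and fix $A_0\ge4$. For every sufficiently small rational $\Delta>0$, one can construct in polynomial time a framed prosumer with capacity $\Delta$ and $|\ell|\le\frac14$ that has the following property. There is $t_g$ with $|t_g-\frac34|\le\Delta$ such that, for $|t-\frac34|\le A_0\Delta$,
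$$B(t)=\begin{cases}\{0\},&t<t_g,\\ \{0,\Delta\},&t=t_g,\\ \{\Delta\},&t>t_g.\end{cases}$$
The number $t_g$ can be approximated in time polynomial in the length of $\Delta$ and the number of bits required.

*Proof:* For $g\in[\frac12,\frac23]$ and $0\le\omega\le\frac13$, let
$$\psi_g(\omega)=1-\mathbb E\,\big(1-\omega(\xi-g)\big)^\beta .$$
Then $\psi_g(0)=0$, $\psi_g'(0)=\beta(\frac12-g)$, and $\psi_g''>0$.

Choose an integer $A\ge A_0$ with $\psi_{2/3}(1/A)<0$. Since $\psi_{1/2}(1/A)>0$, there is $g_0\in(\frac12,\frac23)$ with $\psi_{g_0}(1/A)=0$. By strict convexity, $1/A$ is the only positive zero of $\psi_{g_0}$, and the derivative there is positive.

Take $\ell=g-\frac34<0$ and $R=A\Delta-\frac34\ell$. Write $t=\frac34+\Delta\sigma$ and $c=\Delta z$, with $|\sigma|\le A$ and $z\in[0,1]$. Put $y=A+\ell\sigma\ge3$. For small $\Delta$, all outcomes are losses, and (1) gives
$$\Delta^{-\beta}F=\Phi(z,\sigma):=-\lambda\,\mathbb E\,\big(y-z(\xi-g-\Delta\sigma-\Delta z)\big)^\beta .$$
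The right side is smooth in $(z,\sigma,g,\Delta)$, including at $\Delta=0$.

At $(g,\Delta)=(g_0,0)$, we have $\Phi_{zz}>0$ and
$$\Phi(1,\sigma)-\Phi(0,\sigma)=\lambda y^\beta\psi_{g_0}(1/y).$$
Since $1/y$ has positive derivative in $\sigma$, this difference has exactly one zero on $[-A,A]$. The zero is at $\sigma=0$, and the derivative there is positive.

By compactness, these properties persist for a fixed rational $g$ close to $g_0$ and all small $\Delta$, with the zero now in $(-1,1)$. Strict convexity in $z$ leaves only $z=0$ and $z=1$ as possible maximizers, which gives the stated form of $B$. Finally, $t_g$ is found by bisection on the sign of $F(\Delta,t)-F(0,t)$. ∎

## Appendix F: Proof of Theorem 4

Start from an instance $(w,a,b)$ as in Appendix C, with $b\le W+1$.

**Step 1: Padding the list.** We first arrange that a long run of integers after the interval are all subset sums. Choose $m\ge\max\{n,2\log_2(W+1)\}$, of polynomial size and larger than a suitable constant. Let $M=2^{m+1}$, and set $w_i=0$ for $i>n$. The list $w'$ has $n'=4m+1$ entries of two types:

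- $M(m+1)+b+w_i$, for $1\le i\le2m$;
- $Mm+b+2^{i-1}$, for $1\le i\le m$, together with $m+1$ copies of $Mm+b$.

The terms not involving $M$ add up to at most $(4m+1)b+W+2^m<M$. Put $Y=Mm(m+1)+mb$, and let $j$ be an integer with $0\le j<b+2^m$. Then $mb+j<M$.

Suppose a subset with $i$ entries of the first type and $i'$ of the second sums to $Y+j$. Then $i(m+1)+i'm=m(m+1)$, so $(i,i')$ is $(m,0)$ or $(0,m+1)$. The first choice yields exactly the values $j\in S(w)$. The second yields exactly the values $j\in[b,b+2^m)$. Hence, for $a\le j<b+2^m$,
$$Y+j\notin S(w')\iff j\text{ is missing}.\tag{7}$$
All entries of $w'$ lie in $[Mm,M(m+2)]$, and their sum is at most $10Mm(m+1)$.

**Step 2: The market.** Use the list $w'$, with its unit $u$, and set
$$a'=Y+a,\qquad K=\lceil500m(m+1)/\kappa\rceil,\qquad\Delta=\frac{ua'}{2K}.$$
Then $\kappa/40\le ua'\le\kappa/4$ and $u2^m\ge6/K$. For large $m$, we also have $ub\le\Delta$, and $\Delta$ is small enough for Lemma 2 with $A_0=3+240/\kappa$. Call the prosumer of that lemma the *gate*. Compute a rational $t_0$ with
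$$1.1\,u/K\le t_g-t_0\le1.5\,u/K .$$
Build the sawtooth market for $(w',a',t_0,K)$. Add the gate, subtract its net load from $x_0$, and set $\rho_{\rm mar}=0$.

If the gate stores $c_g$, the other prosumers play the sawtooth game at base price $\rho+c_g$. At an NE of that game, Theorem 1(a) places the gate's idle price within $3\Delta+3/K\le A_0\Delta$ of $\frac34$. By Lemma 2, the NEs of the new market are therefore exactly the following:

- *low* ones, consisting of $c_g=0$ and a sawtooth NE at $\rho$ with $p\le t_g$;
- *high* ones, consisting of $c_g=\Delta$ and a sawtooth NE at $\rho+\Delta$ with $p\ge t_g+\Delta$.

**Step 3: Admissibility.** Fix $\rho\in[0,1]$. For $0\le k\le n'$, let
$$\pi_k=(\rho+\Delta+ua'-C_1-\dots-C_k)/K .$$
Then $\pi_0\ge2\Delta$. Take the largest $k$ with $\pi_k\ge2\Delta$. Let the first $k$ framed prosumers store nothing, let the others and the gate fill their storage, and set all $e_j=\pi_k$. The energy price is then $t_0+\pi_k>t_g+\Delta$.

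The first $k$ prosumers are best responding, because $f=0$ on $[0,\kappa]$. If $k<n'$, the maximality of $k$ gives
$$\pi_k<2\Delta+\frac{\max_iC_i}{K}\le\frac{(n'+1)\max_iC_i}{K}\le\frac12\min_iC_i .$$
So each prosumer $i>k$ has idle price in $[t_0-C_i,\ t_0-C_i/2]$ and is best responding by (3). The profile is a high NE, and the market is admissible.

**Step 4: The gap.** Let $j(\rho)=a+\lfloor\rho/u\rfloor$. We claim that $v(\rho)\le t_g^2$ unless $j(\rho)$ is missing.

If $\rho<u2^m$ and $j(\rho)$ is not missing, then (7) gives $d(\rho)<u$. Theorem 1(b) yields a low NE, and its profit is $p(p-\rho)\le t_g^2$. If $\rho\ge u2^m\ge6/K$, then every NE has $0<p-\rho/2\le t_0$. Its profit is at most $(p-\rho/2)^2\le t_g^2$. This proves the claim.

Conversely, let $j$ be missing, and take $\rho=u(j-a+\frac34)\le\Delta$. By (7), we have $d(\rho)\ge1.75u$. Theorem 1(a) then excludes all low NEs. Hence
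$$v(\rho)\ge(t_g+\Delta)\,t_g\ge t_g^2+\frac\Delta2\ge t_g^2+\frac{\kappa}{160N}.$$
Since $t_g$ can be approximated efficiently, the first assertion follows with $\gamma'=\kappa/1000$.

For the second, take $\epsilon=\gamma'/N$. If a missing integer exists, then $j(\rho)$ is missing for every $\epsilon$-optimal price $\rho$. One NP query therefore decides the instance. ∎

## Appendix G: Proof of Proposition 1

On $|p|\le N^2+2$ and $\rho\in[0,1]$, the function $\Pi$ is $\Lambda$-Lipschitz in each variable, with $\Lambda=8N^2$. Use the grid $h\mathbb Z$, where $1/h=\lceil3\Lambda(2N+3)/\epsilon\rceil$.

For a grid price $p$ in this range, let $G_i(p)$ be the set of grid points $x$ for which some $t$ and some $c\in B_i(t)$ satisfy
$$|t+c-p|\le h,\qquad|\ell_i+c-x|\le h .$$
Membership in $G_i(p)$ is decidable in polynomial time (Section II). Call a grid pair $(p,\rho)$ *consistent* if there are $x_i\in G_i(p)$ with $|\rho+\sum_ix_i-p|\le(N+1)h$. Let $\hat v(\rho)$ be the minimum of $\Pi(p,\rho)$ over consistent pairs.

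Rounding an NE gives a consistent pair. Hence $\hat v(\rho)\le v(\rho)+\epsilon/3$.

Conversely, take a consistent pair with witnesses $(t_i,c_i)$, and any $\rho'\in[0,1]$ within $h$ of $\rho$. At base price $\rho'$, the profile $(c_i)$ has an energy price within $(2N+2)h$ of $p$. Its idle prices are within $(2N+3)h\le\epsilon$ of the $t_i$, so it is an $\epsilon$-equilibrium. Hence $v_\epsilon(\rho')\le\hat v(\rho)+\epsilon/3$.

A grid maximizer $\hat\rho$ of $\hat v$ therefore satisfies
$$v_\epsilon^*-\epsilon/3\le\hat v(\hat\rho)\le v(\hat\rho)+\epsilon/3,$$
so it is weakly $\epsilon$-optimal.

There are $O(N^2/h)$ grid prices $p$. For each one, the sumset $G_1(p)+\dots+G_N(p)$ is computed with $O(N^2/h)$ membership tests and $N$ fast convolutions of length $O(N^2/h)$. This gives the stated running time.

Finally, the two cases of the promise problem are separated by the statement that there is a grid point $\rho$ such that $\Pi(p,\rho)>\theta+\epsilon/2$ for all $(p,x_1,\dots,x_N)$ witnessing consistency. This is a $\Sigma_2^p$ statement. ∎
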